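# On the memory of most tolerant controllers for Muller properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller tolerates a set of unmodeled transitions if it still enforces its property once they are added to the model. For invariance properties, Meira-Góes, Kang, Lafortune and Tripakis identified a most tolerant controller. It needs no memory, but it disables every action. In this paper, we study the cost of being most tolerant without blocking, in systems where every state is initial. In this setting a most tolerant nonblocking controller exists for every prefix-independent property. To each nontrivial Muller condition we associate two integers $\rho$ and $\kappa$, computed from its Zielonka tree. We prove that, with $n$ states and $a\ge\rho$ actions, the worst-case memory of a most tolerant controller is exponential in $n$ with base $\kappa\binom a\rho+O(a^{\rho-1})$. The base is exactly $a$ for parity, Rabin and GR(1) conditions. Moreover, prefix-independent regular properties with automata of size $O(n)$ can require $2^{\Omega(n^2)}$ memory states. Finally, being as tolerant as two given memoryless controllers for a parity property takes $n^{\Theta(\log n)}$ memory states in the worst case.

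## 1 Introduction

A controller is designed for a model, and the environment in which it runs may have transitions that the model omits. Meira-Góes, Kang, Lafortune and Tripakis [1] call a set of such transitions a *perturbation*. They assess a controller by the perturbations under which it remains correct.

For invariance properties, their theory has a simple answer at its upper end. A most tolerant controller exists, and it is memoryless [1, Theorem 2]. However, this controller is safe because it never acts. It is of no use when the system must keep running, for example to visit a location again and again.

This leads to the following question: *can a controller that never blocks be most tolerant, and how much memory does it need?*

In this paper, we answer the question for systems that may start in any state. This is the setting of self-stabilization, and Example 1 shows that a most tolerant controller need not exist without it. Our main results concern Muller conditions, that is, Boolean combinations of statements "$p$ holds infinitely often". If the perturbation is known, a fixed Muller condition needs only constant memory [5]. If it is unknown, the controller has to discover which actions still work. We determine how much of this knowledge it must retain.

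We make four contributions. All concern nonblocking controllers for systems with $n$ states, all initial, and $a$ actions.

- We show that a most tolerant controller exists for every prefix-independent property. For regular properties with automata of size $O(n)$ and fixed $a\ge2$, its worst-case memory is $2^{\Theta(n^2)}$ (Propositions 1 and 2).
- For every nontrivial Muller condition, and all $a\ge\rho$ and $n>2\rho$, we construct a system in which a most tolerant controller needs $\big(\kappa\binom a\rho\big)^{n-2\rho}$ memory states (Theorem 1).
- For each fixed condition, we give a controller that matches the base of this bound up to a factor $1+O(1/a)$, and exactly when $\rho=1$ (Theorem 2).
- For parity properties, we show that being as tolerant as just two memoryless controllers takes $n^{\Theta(\log n)}$ memory states in the worst case (Theorem 3).

The proofs are in the appendix.

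## 2 Motivating example

Consider a drone that must return to its base infinitely often. From the base it is dispatched to any of $N$ waypoints. At each waypoint it chooses one of $a$ routes, and in the model every route leads home. The drone may start anywhere. In reality, wind may cause some routes to end at a waypoint.

One controller copes with every wind pattern that any controller can cope with. It keeps a pointer at each waypoint and tries the routes there in cyclic order, as in a rotor walk [13]. Suppose that it eventually stops reaching the base, and let $Z$ be the set of waypoints that it visits infinitely often. Then every route from $Z$ can end in $Z$, so the wind can confine any controller that starts in $Z$.

This controller has $a^N$ memory states, and none can be saved. Choose one reliable route at each waypoint, and let all other routes end anywhere. Unless some memory state selects the reliable route at every waypoint, the wind can always move the drone to a waypoint where it is about to choose badly. Each of the $a^N$ choices therefore needs its own memory state.

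The cost depends on the mission in a less obvious way. By our results, visiting two bases infinitely often still has growth rate $a$ per state. If the drone must in addition eventually stay out of a hostile zone, the worst-case rate is at least $a(a-1)$. In the first mission the controller may forget the routes to one base while it searches for the other. In the second, repeating the search forever would violate the property.

## 3 Preliminaries

We use the model of [1].

**Labeled transition systems.** An LTS is a tuple $T=\langle Q,Act,R,I\rangle$ with transitions $R\subseteq Q\times Act\times Q$ and initial states $I\subseteq Q$. We write $n=|Q|$ and $a=|Act|$. The set $En(q)$ of actions that label a transition of $R$ leaving $q$ is assumed nonempty. A *perturbation* is a set $d\subseteq Q\times Act\times Q$, and $T_d=\langle Q,Act,R\cup d,I\rangle$.

**Control strategy.** A controller is a function $f:Q^+\to2^{Act}$. A sequence $x_0x_1\dots$ is a *path* of $T_d|f$ if $x_0\in I$ and each step uses a transition $(x_i,\alpha,x_{i+1})\in R\cup d$ with $\alpha\in f(x_0\dots x_i)$. The controller is *nonblocking* if $f(x_0\dots x_i)$ always meets $En(x_i)$.

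A controller has $M$ *memory states* if there are a set of size $M$, an element $\mu_0$ of it, and functions $out$ and $upd$ such that
$$f(x_0\dots x_i)=out(\mu_i,x_i),\qquad \mu_{i+1}=upd(\mu_i,x_i).$$
It is *memoryless* if $M=1$.

Replacing each decision of a nonblocking controller by one of its enabled actions adds neither paths nor memory. From now on, unless stated otherwise, controllers are nonblocking and choose exactly one enabled action.

**Property.** A property is a set $P\subseteq Q^\omega$, and $T_d|f\models P$ means that all infinite paths lie in $P$. The property is *prefix-independent* if adding or removing a finite prefix does not affect membership.

A *Muller condition* over a finite set $\Sigma$ of propositions is a family $\mathcal F\subseteq2^\Sigma$. Its members are *accepting*, and the other subsets of $\Sigma$ are *rejecting*. It is *nontrivial* if both kinds exist. Given a labeling $\lambda:Q\to2^\Sigma$, let $\mathrm{Inf}$ denote the set of propositions that hold infinitely often on a path. The *Muller property* consists of the paths with $\mathrm{Inf}\in\mathcal F$. A *parity property* is the special case in which each state has a positive integer priority, and the largest priority seen infinitely often must be even.

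## 4 Most tolerant controllers

### 4.1 Comparing controllers

Let $Tol(f)=\{d\mid T_d|f\models P\}$. The tolerance $\Delta(T,f,P)$ of [1] consists of the maximal elements of $Tol(f)$ in an order that depends on $f$. To compare different controllers we use inclusion of the sets $Tol(f)$, as is done in [3, Definition 6].

**Definition 1.** A perturbation is *feasible* if some nonblocking controller tolerates it. A nonblocking controller is *most tolerant* if it tolerates every feasible perturbation.

**Example 1.** Let $Q=\{q,good,bad\}$, where $good$ and $bad$ are absorbing. Two actions lead from $q$ to $good$. Let $I=\{q\}$, and require that $good$ be visited infinitely often. For each action $\alpha$, the perturbation $\{(q,\alpha,bad)\}$ is feasible, but no controller tolerates both perturbations. The same happens with $I=Q$ and the property "the path does not begin with $q\,bad$".

### 4.2 Existence for prefix-independent properties

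Example 1 shows that neither hypothesis of the next statement can be dropped.

**Proposition 1.** *If $I=Q$ and $P$ is prefix-independent, then a most tolerant controller exists. If $P$ is also recognized by a deterministic parity automaton with $s$ states, then $1+nas\,2^{n^2a}$ memory states suffice.*

The controller records every unexpected transition and replans whenever the record grows. For a fixed number of actions, this is optimal up to a constant in the exponent.

**Proposition 2.** *For all $n\ge3$ and $a\ge2$, there are an LTS with $I=Q$ and a prefix-independent property, recognized by a deterministic co-Büchi automaton with $O(n)$ states, for which every most tolerant controller has at least $a^{\lfloor(n-1)^2/4\rfloor}$ memory states.*

For Muller properties, much less than the full record is needed.

## 5 Memory with respect to Muller properties

Fix a nontrivial Muller condition $\mathcal F$.

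**Problem 1.** Determine the least number $M_{\mathcal F}(n,a)$ such that every labeled LTS with $n$ states, $a$ actions and $I=Q$ has a most tolerant controller with at most that many memory states.

### 5.1 Two parameters of a Muller condition

The *children* of an accepting set are its maximal rejecting subsets. The children of a rejecting set are its maximal accepting subsets. Unfolding this relation from $\Sigma$ gives the Zielonka tree [5,6]. We often use the following immediate fact.

$(\ast)$ A subset of $C$ that lies in no child of $C$ is accepting if and only if $C$ is.

**Definition 2.** Define integers $m(C)$ and $w(C)$ for $C\subseteq\Sigma$ as follows.

1. If $C$ has no children, then $m(C)=w(C)=1$.
2. If $X$ is accepting and has children, then, with $Y$ ranging over them,
$$m(X)=\sum_Y m(Y),\qquad w(X)=\max_Y\binom{m(X)}{m(Y)}w(Y).$$
3. If $Y$ is rejecting and has children, then $(m(Y),w(Y))$ is the lexicographically largest pair $(m(X),w(X))$ among its children $X$.

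Let $(\rho,\kappa)$ be the lexicographically largest pair $(m(Y),w(Y))$ among the maximal rejecting subsets $Y$ of $\Sigma$.

The function $m$ is due to Dziembowski, Jurdziński and Walukiewicz [5], who showed that $m(\Sigma)$ is the worst-case memory for winning a known game. Intuitively, $\rho$ is the number of actions *per state* that a most tolerant controller must remember at one time. The factor $\kappa$ counts the ways to arrange them by how safe they are.

### 5.2 The lower bound

**Theorem 1.** *Let $\mathcal F$ be nontrivial, $a\ge\rho$ and $n>2\rho$. Then*
$$M_{\mathcal F}(n,a)\ \ge\ \left(\kappa\binom a\rho\right)^{n-2\rho}.$$
*The bound is witnessed by an LTS with $I=Q$ in which every controller satisfies the property when there is no perturbation.*

At almost every state, the perturbations in the proof leave $\rho$ usable actions, one for each leaf of a pruned Zielonka tree. The controller needs all of them and must eventually stop trying the others. The environment then confines itself to smaller and smaller subtrees, and the controller must narrow its choices each time. We show that the memory state reached at the end almost determines the perturbation.

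### 5.3 A matching controller

A *selection* $S$ assigns a nonempty set $S(q)\subseteq En(q)$ to each state. Fix an order on actions. The instruction `step(S)` plays $\min S(q)$ at the current state $q$ and waits for the next state.

Let $Y$ be rejecting and $m(Y)\le\ell\le\infty$. A selection $S'$ is *admissible for $(Y,S,\ell)$* if, at every state $q$, we have $S'(q)\subseteq S(q)$ and

- $|S'(q)|\le m(Y)$ when $|S(q)|<\ell$;
- $|S'(q)|=m(Y)$ when $|S(q)|=\ell$;
- $S'(q)=\{\min S(q)\}$ when $|S(q)|>\ell$.

The controller runs the following program. Each `for` loop uses a fixed order.

```
Main:
  repeat forever
    for each maximal rejecting set Y: Search(Y, En, ∞)
    step(En)

Search(Y, S, ℓ):                          (Y rejecting)
  for each S' admissible for (Y, S, ℓ)
    repeat n times
      for each child X of Y: Use(X, S')
      step(S')
  fail

Use(X, S):                                (X accepting)
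  repeat forever
    for each child Y of X
      if Search(Y, S, m(X)) fails then fail
    step(S)
```

A state $q$ is *inside* $C$ if $\lambda(q)\subseteq C$. A call with first argument $C$ is *interrupted* as soon as the current state is not inside $C$. This is tested when the call starts and whenever a new state is read. An interrupted call ends, together with the calls nested in it, and this does not count as failure. After a call fails or is interrupted, its caller continues.

The program stores no transitions. It tries nested sets of actions until it finds ones that work.

**Theorem 2.** *Let $\mathcal F$ be nontrivial and $k=|\Sigma|+2$. If $I=Q$, the controller above is most tolerant. Its size gives*
$$M_{\mathcal F}(n,a)\ \le\ (kn)^k\cdot\min\left\{\kappa\binom a\rho+\sum_{t=1}^{\rho-1}\binom at k^t,\ \ k^a\right\}^{n}.$$

Theorems 1 and 2 together give the growth rate.

**Corollary 1.** *For a fixed nontrivial $\mathcal F$ and $a\ge\rho$,*
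$$\kappa\binom a\rho\le\liminf_{n\to\infty}M_{\mathcal F}(n,a)^{1/n}\le\limsup_{n\to\infty}M_{\mathcal F}(n,a)^{1/n}\le\kappa\binom a\rho+O(a^{\rho-1}).$$
*If $\rho=1$, then $\kappa=1$ and $a^{n-2}\le M_{\mathcal F}(n,a)\le(kn)^ka^n$ for $n>2$.*

### 5.4 Combining two controllers

A designer may ask only for a controller that is as tolerant as two existing ones. For invariance properties with blocking allowed, one can intersect their decisions, which preserves memorylessness. For parity properties, even this modest goal can need superpolynomial memory.

**Theorem 3.** *Let $I=Q$, let $P$ be a parity property, and let $f_1,f_2$ be memoryless nonblocking controllers. Some nonblocking controller $g$ with $n^{O(\log n)}$ memory states satisfies $Tol(g)\supseteq Tol(f_1)\cup Tol(f_2)$. For infinitely many $n$, there is an instance with two actions and $O(\sqrt n)$ priorities in which every such $g$ has $n^{\Omega(\log n)}$ memory states.*

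Intuitively, $g$ must recognize when to abandon one controller for the other. We show that this amounts to running a separating automaton, and we apply the bounds of [7].

## 6 Case study

We evaluate the parameters for standard nontrivial specifications. We write $GF\,p$ for "infinitely often $p$" and $FG\,p$ for "eventually always $p$".

| Condition | $\rho$ | $\kappa$ |
|---|---|---|
| Büchi, co-Büchi, parity, Rabin | $1$ | $1$ |
| GR(1): $\bigwedge_iGF\,e_i\to\bigwedge_jGF\,g_j$ | $1$ | $1$ |
| $FG\,\neg bad\wedge\bigwedge_{j=1}^rGF\,g_j$ | $r$ | $r$ |
| $GF\,g$ and parity over $1,\dots,2r-1$ | $r$ | $r!$ |
| Streett: $\bigwedge_{j=1}^r(GF\,e_j\to GF\,g_j)$ | $(r-1)!$ | $\prod_{j=1}^{r-1}\binom{j!}{(j-1)!}$ |

In the first row, rejecting sets are closed under union, so no accepting set has two children. In the second, the children of a maximal rejecting set omit some $e_i$ and have no children. In the third, the only accepting set is $\{g_1,\dots,g_r\}$, and it has $r$ childless children. The case $r=2$ is the last mission of Section 2.

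In the fourth row, a set is accepting if it contains $g$ and its largest number, taken to be $0$ if there is none, is even. Let $X_i=\{g,1,\dots,2i\}$. For $i\ge1$, this set has two children. One is $X_i\setminus\{g\}$, which is childless. The other is $X_i\setminus\{2i\}$, whose only child is $X_{i-1}$. Hence $m(X_i)=i+1$ and $w(X_i)=(i+1)!$. The rejecting set $\Sigma$ has the single child $X_{r-1}$.

In the last row, a union of $j$ complete pairs has $j$ children. Each of them has one child, a union of $j-1$ pairs. The entries follow from Definition 2.

The fourth row also gives the worst case when the condition is not fixed.

**Corollary 2.** *Fix $0<\varepsilon<1$ and let $n^\varepsilon\le a\le n/4$. Over all Muller properties and all LTS with $I=Q$, the worst-case memory of a most tolerant controller is $2^{\Theta(na\log n)}$.*

## 7 Related work

The journal version [2] of [1] describes the trade-off between tolerance and permissiveness through Pareto optimality. The works [3,4] compute the tolerated deviations of a given controller for safety properties. Topcu et al. [8] synthesize controllers that are robust to unmodeled transitions specified by the designer. Our controller has to handle all feasible perturbations at once, and we are not aware of earlier memory bounds for this task.

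Neider, Weinert and Zimmermann [9] measure resilience by the number of times a disturbance occurs. Their optimally resilient strategies need no more memory than winning strategies, and are positional for parity conditions. Theorem 1 shows that the situation is very different when unknown transitions may recur forever.

The closest technical predecessors are [5,6]. The pruned tree in the proof of Theorem 1 and the game played on it adapt the lower bound of [5]. Lemma 1 adapts the decomposition of winning regions used in both papers. Horn [10] gives a related recursion for randomized strategies. These works assume a known game. The parameters $\rho$ and $\kappa$, the recovery of a perturbation from a memory state, and the matching controller are the additions made here. Theorem 3 is a reduction to and from the separating automata of Czerwiński et al. [7].

Exponential memory is known to be necessary for exploring unknown digraphs [12] and for almost-sure reachability in multi-environment Markov decision processes [11]. Our bounds identify how the growth rate depends on the property. A most tolerant controller resembles a dominant strategy [16], with perturbations in place of input sequences. Searching through candidate controllers goes back to universal adaptive stabilization [14]. The settled memory states in our lower bound play the role of locking sequences in inductive inference [15].

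## 8 Conclusion

We showed that the most tolerant controller of [1] has a nonblocking counterpart for prefix-independent properties when every state is initial. With at least two actions, it can no longer be memoryless in general. For each nontrivial Muller condition, we determined the growth rate of its worst-case memory asymptotically in the number of actions, and exactly when $\rho=1$.

**Limitations and future work:** For $\rho\ge2$, the exact growth rate for a fixed number of actions remains open. So does a formula for prefix-independent regular properties beyond Muller conditions. If $I\ne Q$, the controllers of Proposition 1 and Theorem 2 are only guaranteed to tolerate the perturbations that are feasible from all states. Finally, we optimize memory and not time: the controller of Theorem 2 may try exponentially many selections before it settles.

## Appendix

### Proof of Proposition 1

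For each feasible $e$, fix a controller $g_e$ that tolerates it. For other $e$, let $g_e$ be any memoryless controller. Our controller stores the set $e$ of transitions outside $R$ that have occurred so far. It follows $g_e$, which it restarts at the current state whenever $e$ changes.

Consider a path under a feasible $d$. The set $e$ eventually becomes constant. Its final value is a subset of $d$ and is therefore feasible. Since $I=Q$, the suffix after the last restart is a path of $T_e|g_e$ and lies in $P$. By prefix-independence, so does the whole path.

Parity games have positional strategies that win from the entire winning region [6]. Applied to the product of $T_e$ with the automaton, this gives $g_e$ with $s$ memory states. Apart from its initial memory state, our controller stores $e$, the previous state and action, and the memory state of $g_e$. ∎

### Proof of Proposition 2

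Let $t=\lfloor(n-1)/2\rfloor$. The states are $o,z_1,\dots,z_t$ and a set $H$ of $n-1-t$ further states. Under every action, $o$ leads to every $z_j$, each $z_j$ leads to every state of $H$, and each state of $H$ leads to $o$. The property says that only finitely many factors have the form $z_j\,q\,z_j$ with $q\in H$. A deterministic automaton detects these factors with $O(n)$ states.

For $\varphi:H\times\{1,\dots,t\}\to Act$, let
$$d_\varphi=\{(q,\alpha,z_j)\mid q\in H,\ 1\le j\le t,\ \alpha\ne\varphi(q,j)\}.$$
This perturbation is feasible: play $\varphi(q,j)$ after $z_jq$.

Let $f$ be most tolerant. Some finite path of $T_{d_\varphi}|f$ has no extension that completes another forbidden factor, since otherwise we could build a path with infinitely many. Extend this path until it ends in $o$, and let $\mu$ be the memory state after reading it. Every $z_jq$ can follow. The action then played must be $\varphi(q,j)$, because any other action can lead to $z_j$. Thus $\mu$ determines $\varphi$. There are $a^{t|H|}=a^{\lfloor(n-1)^2/4\rfloor}$ choices of $\varphi$. ∎

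### Proof of Theorem 1

We construct a family of feasible perturbations. We then assign a memory state to each of them and bound how many can share one.

**The tree.** Choose a maximal rejecting set $Y_0$ with $(m(Y_0),w(Y_0))=(\rho,\kappa)$, and build a tree with root $Y_0$. Below an accepting node, keep all children. Below a rejecting node that has children, keep one child with the same pair $(m,w)$. We name nodes by their sets, although different nodes may carry the same set. The subtree of a node $u$ has $m(u)$ leaves.

Let $X^*$ be the child of the root. If the root is a leaf, let $X^*$ be any accepting set. A *side node* is a node with a sibling. Side nodes are rejecting, and a tree with $\rho$ leaves has at most $2\rho-2$ of them. For distinct leaves $b$ and $c$, let $u(b,c)$ be the first node on the branch to $b$ that is not on the branch to $c$. It is a side node.

Consider the branch that, at each accepting node, follows a child attaining the maximum in the definition of $w$. Let $Y_0,\dots,Y_j$ be its rejecting nodes. Let $L_i$ be the set of leaves of the subtree of $Y_i$, let $L_{j+1}=\emptyset$, and put $m_i=|L_i|$. Then $m_0=\rho$, $m_j=1$, and
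$$\kappa=\prod_{i<j}\binom{m_i}{m_{i+1}}=\frac{\rho!}{\prod_{i=0}^j(m_i-m_{i+1})!}.\tag{1}$$

**The system.** The *marked states* are $Y_0$, $X^*$ and the side nodes, each labeled by its set. The other $N\ge n-2\rho$ states are *hubs*, labeled $\emptyset$. Under every action, each marked state leads to every hub, and each hub leads to $X^*$. Without perturbations, every path has $\mathrm{Inf}=X^*$.

Let $\varphi$ assign an injection $\varphi_q:L_0\to Act$ to each hub $q$. There are $\big(\rho!\binom a\rho\big)^N$ such assignments. For each hub $q$, the perturbation $d_\varphi$ contains

- $(q,\varphi_q(c),u(b,c))$ for all distinct leaves $b,c$;
- $(q,\alpha,Y_0)$ for all $\alpha\notin\varphi_q(L_0)$.

**Each $d_\varphi$ is feasible.** Consider the controller that stores a leaf $c$ and plays $\varphi_q(c)$ at hub $q$. On visiting a side node, it replaces $c$ by a leaf in the subtree of that node. It never visits $Y_0$ after the start. If $X^*$ is visited infinitely often, then $\mathrm{Inf}=X^*$, which is accepting.

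Otherwise, let $u$ be a side node of least depth among those visited infinitely often, and let $v$ be its parent. Consider the path from a visit to $u$ after which no marked state of smaller depth occurs. Each side node visited is a sibling of a node on the branch to the stored leaf. By induction, the stored leaf and all marked states visited therefore remain in the subtree of $v$. Moreover, the stored leaf moves to the subtree of another child of $v$ only when that child is visited.

The node $u$ cannot be visited while the stored leaf is in its subtree. Hence some sibling $u'$ of $u$ is also visited infinitely often, and $u\subsetneq u\cup u'\subseteq\mathrm{Inf}\subseteq v$. Since $u$ is a maximal rejecting subset of $v$, the set $\mathrm{Inf}$ is accepting.

**Settled memory states.** Let $f$ be a most tolerant controller with $M$ memory states, and fix $\varphi$. A *round* from a memory state $\mu$ consists of a hub $q$ and a successor $u$ of $q$ in $T_{d_\varphi}$ under the action $out(\mu,q)$. It leads to $upd(upd(\mu,q),u)$. Every sequence of rounds from $\mu_0$ forms a path of $T_{d_\varphi}|f$. We call the memory states so obtained *reachable*.

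A round is an *$i$-round* if $u\neq X^*$ and $u$ lies in the subtree of $Y_i$. Call $\mu$ *$i$-settled* if $out(\mu',q)\in\varphi_q(L_i)$ for every hub $q$ and every $\mu'$ obtained from $\mu$ by zero or more $i$-rounds. For $i'\le i$, every $i$-round is an $i'$-round, so it preserves being $i'$-settled.

We claim that some reachable memory state is $i$-settled for all $i\le j$. Suppose that $\mu$ is reachable and $i'$-settled for all $i'<i$. It suffices to show that $i$-rounds lead from $\mu$ to an $i$-settled state.

Assume not. Then any finite sequence of $i$-rounds from $\mu$ can be extended by $i$-rounds to some $\mu'$ with $out(\mu',q)\notin\varphi_q(L_i)$ at some hub $q$. If $i=0$, this action can lead to $Y_0$. If $i>0$, then $\mu'$ is $(i-1)$-settled, so the action is $\varphi_q(c)$ with $c\in L_{i-1}\setminus L_i$. It can lead to $u(b,c)=Y_i$, where $b$ is any leaf in $L_i$. In both cases we append this $i$-round and repeat. The resulting path has $\mathrm{Inf}=Y_i$, which contradicts $d_\varphi\in Tol(f)$. This proves the claim.

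**Decoding.** Fix a memory state $\mu$. Let $\Phi$ be the set of assignments for which $\mu$ is reachable and $i$-settled for all $i$. Fix a hub $q$. We bound the number of values of $\varphi_q$ for $\varphi\in\Phi$ by revealing it one leaf at a time: first on $L_j$, then on $L_{j-1}\setminus L_j$, and so on.

Suppose that $\varphi_q$ has been revealed on a set $B$ with $L_{i+1}\subseteq B\subsetneq L_i$. Let $b$ be the first leaf of $L_i\setminus B$ in a fixed order. Starting from $\mu$, play rounds at the hub $q$. Whenever the action is $\varphi_q(c)$ with $c\in B$, choose the successor $u(b,c)$. Stop at the first action outside $\varphi_q(B)$.

These are $i$-rounds. The chosen successors are rejecting sets on the branch to $b$, so they are nested. If the experiment never stopped, $\mathrm{Inf}$ would be one of them. This is impossible because $\mu$ is reachable. The experiment thus stops with an action $\alpha$, which is determined by $\mu$, $q$ and the part of $\varphi_q$ already revealed.

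Since $\mu$ is $i$-settled, $\alpha=\varphi_q(b')$ for some $b'\in L_i\setminus B$. Naming $b'$, one of $|L_i\setminus B|$ possibilities, reveals one more value. In total, $\varphi_q$ has at most $\prod_i(m_i-m_{i+1})!$ possible values. By (1), this number is $\rho!/\kappa$.

It follows that $|\Phi|\le(\rho!/\kappa)^N$. By the claim, every assignment belongs to the set $\Phi$ of some memory state. Hence $M\ge\big(\kappa\binom a\rho\big)^N$. ∎

### Proof of Theorem 2

We first describe the structure of winning regions. We then prove that the program is correct, and finally count its memory states.

An *arena* is a nonempty set $E$ of transitions in which every state that occurs has an outgoing transition. Let $S_E(q)$ be the set of actions leaving $q$ in $E$. The arena is *inside* $C$ if all its states are. It is *winning* if from each of its states some strategy, choosing actions from $S_E$, makes all paths in $E$ satisfy $P$.

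Given nonempty sets $S(q)\subseteq S_E(q)$ for the states of $E$, the *restriction* $E[S]$ keeps the transitions $(q,\alpha,q')$ with $\alpha\in S(q)$. An arena is *minimal* if it is winning and no proper restriction is. Every winning arena has a minimal restriction.

For a rejecting set $Y$, a *$Y$-layering* of $E$ consists of a restriction $E[S]$ and a partition into *layers* $Z_1,\dots,Z_r$ of the states of $E$ that are inside $Y$. It must satisfy three conditions.

- **(L1)** No transition of $E[S]$ leads from a layer to a later layer.
- **(L2)** The set $D_i$ of transitions of $E[S]$ with both ends in $Z_i$ is empty or is a minimal arena inside a child of $Y$. In the latter case its state set is $Z_i$, and $S_{D_i}=S$ on $Z_i$.
- **(L3)** $|S(q)|\le m(Y)$ at every state of $E$.

**Lemma 1.**

(a) *Every winning arena has a $Y$-layering for every rejecting $Y$.*

(b) *Let $E$ be a minimal arena inside an accepting set $X$. Then $|S_E(q)|\le m(X)$ at each of its states. If equality holds at $q$, then $|S(q)|=m(Y)$ in every $Y$-layering of $E$, for every child $Y$ of $X$.*

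*Proof.* We use induction on the size of the set $Y$ or $X$.

(a) Give one arbitrary action to each state that is not inside $Y$. We build the layers in order. Let $W\ne\emptyset$ be the set of states inside $Y$ that are not yet placed. If some $q\in W$ has an action $\alpha\in S_E(q)$ with no successor in $W$, take $\{q\}$ as the next layer and set $S(q)=\{\alpha\}$.

Otherwise, the transitions of $E$ with both ends in $W$ form an arena $E_W$ with the same action sets on $W$. It is winning, because only choices of the environment have been removed. Fix a winning strategy from one of its states.

There are a finite path $\eta$ of this strategy and a child $X$ of $Y$ such that every extension of $\eta$ under the strategy stays inside $X$ from the last state of $\eta$ on. If not, we could build a path that leaves every child of $Y$ infinitely often. By $(\ast)$, that path would violate $P$.

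Let $D$ be the set of transitions used after $\eta$ by these extensions. It is an arena inside $X$. It is winning, since from any of its states we can continue the strategy and use prefix-independence. Whenever $D$ contains a transition with source $q$ and action $\alpha$, it contains all such transitions of $E_W$.

Take the states of $D$ as the next layer, and let $S$ on this layer be given by a minimal restriction $D'$ of $D$. The transitions of $E[S]$ from this layer into $W$ are exactly those of $D'$. This gives (L1) and (L2). Part (b) for $X$ gives $|S(q)|\le m(X)\le m(Y)$, which is (L3).

(b) If $X$ has no children, every path in $E$ satisfies $P$, and minimality gives $|S_E(q)|=1$. Otherwise, choose for each child $Y$ any $Y$-layering, with action sets $S_Y$. These exist by (a). Put $S(q)=\bigcup_YS_Y(q)$. We show that $E[S]$ is winning.

The strategy cycles through the children. In the phase for $Y$, it plays actions of $S_Y$ while the state is inside $Y$. In a layer with $D_i\ne\emptyset$, it follows a winning strategy of $D_i$, restarted when the layer or the phase is entered. At a state not inside $Y$, it plays any action of $S$ and moves to the next phase.

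If a phase lasts forever, the path eventually stays in one layer by (L1), and it satisfies $P$ by (L2). Otherwise $\mathrm{Inf}$ lies in no child of $X$, and it is accepting by $(\ast)$.

Minimality now gives $S_E=S$. Hence
$$|S_E(q)|\le\sum_Y|S_Y(q)|\le\sum_Ym(Y)=m(X).$$
Equality forces $|S_Y(q)|=m(Y)$ for every child $Y$. ∎

A call with selection argument $S$ *runs in* an arena $E$ if it starts at a state of $E$, the selection $S$ agrees with $S_E$ on the states of $E$, and all transitions taken during the call belong to $E$.

**Lemma 2.**

(a) *A call $\mathrm{Use}(X,S)$ that runs in a minimal arena inside $X$ does not fail.*

(b) *Let $\mathrm{Search}(Y,S,\ell)$ run in a winning arena $E$. Suppose that $\ell=\infty$, or that $E$ is minimal and inside an accepting set $X$ with child $Y$ and $\ell=m(X)$. Then the call does not fail.*

*Proof.* We use induction on the size of the first argument. Part (a) follows from (b), since Use fails only when one of its calls to Search fails.

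For (b), take a $Y$-layering of $E$. By (L3) and Lemma 1(b), its action sets satisfy the admissibility conditions at the states of $E$. Extend them to an admissible selection $S'$ on all of $Q$.

Suppose that the call fails. Then it was not interrupted, and it completed the $n$ repetitions for $S'$. During them, all states are inside $Y$. Nested calls only shrink selections, so all transitions taken belong to $E[S']$. By (L1), the layer changes at most $n-1$ times. Hence one whole repetition, including its final step, stays in a single layer $Z_i$.

That step shows that $D_i\ne\emptyset$. By (L2), $D_i$ is a minimal arena inside a child $X'$ of $Y$. The call $\mathrm{Use}(X',S')$ in this repetition runs in $D_i$. It is not interrupted, and by induction it does not fail. It therefore never ends, which is a contradiction. ∎

**Correctness.** The nesting depth is bounded, and every completed iteration of an unbounded loop executes a step. The program thus always reaches another step, and it defines a nonblocking controller. Consider one of its paths under a feasible perturbation $d$.

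Suppose first that some call never ends, and take an innermost such call. It is not a call to Search, whose loops are finite. So it is some $\mathrm{Use}(X,S)$, and $\mathrm{Inf}\subseteq X$. In each iteration, the call for every child $Y$ ends without failing, so it meets a state that is not inside $Y$. Thus $\mathrm{Inf}$ lies in no child of $X$, and it is accepting by $(\ast)$.

Suppose now that every call ends. The transitions of $R\cup d$ with actions in $En$ form a winning arena, because $d$ is feasible and $I=Q$. The calls made by Main run in this arena. By Lemma 2(b), they all end by interruption. Thus $\mathrm{Inf}$ lies in no maximal rejecting set, and it is accepting.

**Memory.** The memory state is the call stack at a step instruction. The empty stack serves as $\mu_0$. A stack is determined by its first arguments $Y_0\supsetneq X_1\supsetneq Y_1\supsetneq\cdots$, together with the repetition counter and the current selection $S_i$ of each call to Search with first argument $Y_i$.

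The sequence of first arguments has at most $k-1$ members. It is determined by its length and by the number of members that contain each proposition. There are therefore at most $k^k$ sequences, each with at most $n^k$ values of the counters.

Fix a nonempty sequence and a state $q$. We count the possible chains $S_0(q)\supseteq S_1(q)\supseteq\cdots$. A chain is determined by the number of its members that contain each action. So there are at most $k^a$ chains, and at most $\binom atk^t$ of them have $|S_0(q)|=t$.

We always have $|S_0(q)|\le m(Y_0)\le\rho$. For the case of equality, we claim that a set $S_i(q)$ of size $m(Y_i)$ has at most $w(Y_i)$ continuations. This is clear for the last index. For earlier indices we use downward induction, with two cases.

- If $m(X_{i+1})<m(Y_i)$, admissibility forces $S_{i+1}(q)=\{\min S_i(q)\}$. There is one continuation.
- If $m(X_{i+1})=m(Y_i)$, admissibility forces $|S_{i+1}(q)|=m(Y_{i+1})$. The number of continuations is at most
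$$\binom{m(X_{i+1})}{m(Y_{i+1})}w(Y_{i+1})\le w(X_{i+1})\le w(Y_i).$$

If $|S_0(q)|=\rho$, then $m(Y_0)=\rho$, and so $w(Y_0)\le\kappa$. There are thus at most $\kappa\binom a\rho$ chains with $|S_0(q)|=\rho$. Adding the chains with $|S_0(q)|<\rho$ and multiplying over the $n$ states gives the bound. ∎

### Proof of Theorem 3

A graph with edge priorities in $\{1,\dots,2h\}$ is *even* if the largest priority on every cycle is even. A *strong $(t,2h)$-separator* is a safety automaton over $\{1,\dots,2h\}$ with two properties. It accepts the priority sequence of every infinite path in every even graph with at most $t$ vertices. It rejects every sequence whose largest recurring priority is odd.

We use two results from [7]. There is a deterministic strong separator with $t^{\log_2h+O(1)}$ states (Theorem 2.2 and Section 4.1). Every strong separator, even a nondeterministic one, has at least $\binom{\lfloor\log_2t\rfloor+h-1}{h-1}$ states (Theorems 2.3 and 5.1).

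**Upper bound.** After renumbering, we may assume that the priorities lie in $\{1,\dots,2h\}$ with $h\le n$. The controller $g$ follows $f_1$ and feeds the priorities it sees to a deterministic strong $(n,2h)$-separator. If the separator rejects, $g$ follows $f_2$ forever.

If $d\in Tol(f_1)$, then the graph of $T_d|f_1$, with each edge given the priority of its source, is even because $I=Q$. So $g$ never switches, and it tolerates $d$. Now let $d\in Tol(f_2)$. A path without a switch satisfies $P$ because the separator accepts it. A path with a switch ends in a path of $T_d|f_2$, and so it also satisfies $P$.

**Lower bound.** Let $V=\{1,\dots,h\}$. For $i\in\{1,2\}$, *half $i$* consists of the states $(i,v,p)$ with $v\in V$ and priority $p\in\{1,\dots,2h\}$. Two further states $z_1,z_2$ have priority $2h+1$. Thus $n=4h^2+2$.

The actions are $1$ and $2$. In half $i$, action $i$ leads to every $(i,v,2h)$, and action $3-i$ leads to $z_{3-i}$. From $z_i$, both actions lead to every $(i,v,2h)$. The controller $f_i$ always plays $i$.

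Let $G_1,G_2\subseteq V\times\{1,\dots,2h\}\times V$ be graphs. The perturbation $d(G_1,G_2)$ contains $\big((i,v,p),i,(i,v',p')\big)$ for all $i$, all $p$ and all $(v,p',v')\in G_i$. Under $f_i$, a path eventually stays in half $i$. It then sees priority $2h$ infinitely often or eventually follows $G_i$. Hence $f_i$ tolerates $d(G_1,G_2)$ whenever $G_i$ is even.

Let $g$ be as in the theorem, with $M$ memory states. A *configuration* $(x,\mu)$ is a state together with the memory state in which it is read. Call a configuration with $x$ in half $i$ *useful* if $out(\mu,x)=i$ and it occurs on a path of $g$ under some $d(G_1,G_2)$ with $G_{3-i}$ even.

Define a safety automaton whose states are the useful configurations, all initial. It has a $p$-transition from $(x,\mu)$ to each useful $(x',upd(\mu,x))$ such that $x'$ lies in the same half and has priority $p$. Adding a single initial state and a rejecting sink gives at most $nM+2$ states. We show that it is a strong $(h,2h)$-separator.

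Consider an infinite run from a useful configuration in half $i$, witnessed by $d(G_1,G_2)$. Enlarge $G_i$ to all of $V\times\{1,\dots,2h\}\times V$. The configuration still occurs under the enlarged perturbation, and the run continues it to a path of $g$. This perturbation is tolerated by $f_{3-i}$, and hence by $g$. The largest recurring priority of the run is therefore even.

Now let $G$ be an even graph on $V$. Since $g$ tolerates $d(G,G)$, it reaches a configuration from which $z_1$ and $z_2$ can no longer be visited. Otherwise some path would see priority $2h+1$ infinitely often. All later configurations lie in one half $i$ and play $i$, so they are useful. For any $v$, the next state can be $(i,v,2h)$, and from there the environment can follow any path of $G$ that starts at $v$. The automaton thus accepts all priority sequences of $G$.

We conclude that $nM+2\ge\binom{\lfloor\log_2h\rfloor+h-1}{h-1}=n^{\Omega(\log n)}$. ∎

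### Proof of Corollary 2

Every Muller property on $Q$ can be expressed with $\Sigma=Q$ and $\lambda(q)=\{q\}$. Trivial conditions need no memory. For the others, Theorem 2 with $k=n+2$ gives $(kn)^kk^{an}=2^{O(na\log n)}$.

For the lower bound, take the fourth condition in the table of Section 6 with $r=a$. Theorem 1 gives at least $(a!)^{n-2a}\ge(a!)^{n/2}$ memory states. This is $2^{\Omega(na\log n)}$ because $a\ge n^\varepsilon$. ∎
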